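# Two Thresholds for the Quadratic Term in an Extended SDP Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The potential reduction algorithm of Nie and Yuan for quadratic semi-definite programming is formulated for quadratic terms $\frac12\sum_i\langle H_iXW_i,X\rangle$ with $H_i,W_i\succeq0$. We study which positive definite quadratic forms on the real symmetric $n\times n$ matrices can be written in this way, with any number of terms. Condition number at most $1+2/n$ always suffices, and no bound above $1+1/\lfloor n/2\rfloor$ does. The latter is the exact threshold for even $n$ and for all sufficiently large odd $n$. Up to condition number $1+c/(\sqrt n\log n)$, such forms are characterized by one linear matrix inequality. For large $n$ this characterization fails at $1+C/\sqrt n$. As a consequence, the positive partial transpose test decides separability on $\mathbb C^n\otimes\mathbb C^n$ within spectral distance $c/(\sqrt n\log n)$ of the identity.

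**key words:** Quadratic semi-definite programming, Kronecker product, condition number, separability.

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n\ge2$, with $\langle A,B\rangle=tr(A^TB)$. A quadratic semi-definite program (QSDP) has the form

$$\min\ \langle C,X\rangle+Q(X)\quad s.t.\quad\langle A_i,X\rangle=b_i,\ i=1,\dots,m,\quad X\succeq0,\tag{1.1}$$

where $Q(X)=\frac12\langle\psi X,X\rangle$ for a self-adjoint operator $\psi\succeq0$ on $\mathcal S^n$. If $\psi\succ0$, we write $\kappa(Q)$ for its condition number.

Nie and Yuan [12] gave an $O(\sqrt n\log(1/\epsilon))$-iteration potential reduction algorithm for (1.1) with

$$Q(X)=\frac12\langle\varphi(X),X\rangle,\qquad\varphi(X)=\sum_{i=1}^{\ell}H_iXW_i,\qquad H_i,W_i\in\mathcal S^n.\tag{1.2}$$

They assume that all $H_i,W_i$ are positive semi-definite. This gives

$$\langle\varphi(X),X\rangle\ge0,\qquad\forall\,X\in\mathbb R^{n\times n},\tag{1.3}$$

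which makes their linear system for the search direction nonsingular. Their model is meant as the matrix analogue of convex quadratic programming, where every convex quadratic term is allowed. We ask how far this analogy holds.

**Definition 1.1** *A quadratic form $Q$ on $\mathcal S^n$ is representable if it has the form (1.2) for some $\ell$, with all $H_i,W_i\succeq0$. It is weakly representable if it has the form (1.2) with $\varphi$ satisfying (1.3).*

Let $\kappa_n$ be the largest number such that every $Q$ with $\kappa(Q)\le\kappa_n$ is representable. Our first result is

$$1+\frac2n\ \le\ \kappa_n\ \le\ 1+\frac1{\lfloor n/2\rfloor},\tag{1.4}$$

with equality on the right for even $n$ and for all sufficiently large odd $n$. The examples behind the upper bound are not even weakly representable.

Our second and main result shows where the two notions separate. They coincide for

$$\kappa(Q)\le1+\frac{c}{\sqrt n\log n},\tag{1.5}$$

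while for large $n$ they differ for some $Q$ with $\kappa(Q)=1+O(1/\sqrt n)$. These results concern the model (1.2), with $Q$ regarded as a form on all of $\mathcal S^n$. General convex QSDP can still be solved by other interior point formulations [11].

Representability is a separability problem in the sense of quantum information theory, and (1.3) corresponds to the positive partial transpose (PPT) test [13]. That test is exact in small dimensions [7], [8] and for low rank [9], but separability is NP-hard in general [4]. The cone dual to the representable forms occurs in linear elasticity [3].

The closest earlier result is that of Gurvits and Barnum [5]: every Hermitian matrix on $\mathbb C^n\otimes\mathbb C^n$ within Frobenius distance 1 of the identity is separable. This covers spectral distance $1/n$, and in our setting it yields $\kappa_n\ge1+(\sqrt2-o(1))/n$. Aubrun, Szarek and Ye [2] showed that *random* states become separable at a level corresponding to spectral distance $n^{-1/2}$, up to a logarithm. We reach this scale for *every* matrix that passes the PPT test. We know of no earlier result of this kind.

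Section 2 gives conditions for representability and proves (1.4). Section 3 derives the main theorem and its consequences from an approximation lemma, which is proved in Section 4.

## 2 Representability conditions

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$.

An $n^2\times n^2$ matrix $\Theta$ has $n\times n$ blocks $\Theta_{ij}$. Its entry in row $(i,a)$ and column $(j,b)$ is $\Theta_{ijab}$, and we put

$$\Theta[X]=\sum\Theta_{ijab}X_{ia}X_{jb},\qquad X\in\mathbb R^{n\times n}.$$

Thus $(H\otimes W)[X]=\langle HXW,X\rangle$ for $H,W\in\mathcal S^n$. The partial transpose is defined by $(\Theta^\tau)_{ij}=\Theta_{ji}$. Let $\mathcal V=\mathcal S^n\otimes\mathcal S^n$, the space of symmetric $\Theta$ with $\Theta^\tau=\Theta$, and let

$$\mathcal K=\Big\{\sum_iH_i\otimes W_i:\ H_i,W_i\succeq0\Big\}\subset\mathcal V.\tag{2.1}$$

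This convex cone has a compact base, so it is closed.

A self-adjoint operator $\psi$ on $\mathcal S^n$ is given by $\langle\psi X,X\rangle=\sum\psi_{ijab}X_{ij}X_{ab}$. Here the tensor is symmetric in $i,j$, in $a,b$, and under exchange of the two pairs. Let $\mathcal T$ be the space of such tensors, and define

$$\hat\psi_{ijab}=\psi_{iajb}+\psi_{ibja}-\psi_{ijab}.\tag{2.2}$$

We have $\hat\psi=3\,\mathrm{Sym}\,\psi-2\psi$, where Sym averages over all permutations of the indices. Hence $\psi\mapsto\hat\psi$ is a self-adjoint map on $\mathcal T$ with eigenvalues $1$ and $-2$. It sends the identity operator id to the identity matrix $I\in\mathcal V$.

Exchanging $j$ and $b$ in the sum that comes from the second term of (2.2), we find

$$\hat\psi[X]=\langle\psi X,X\rangle\quad(X^T=X),\qquad\hat\psi[A]=-2\,tr(\psi\,\omega_A)\quad(A^T=-A),\tag{2.3}$$

where $\omega_A$ is the operator $X\mapsto A^TXA$ on $\mathcal S^n$.

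**Lemma 2.1** *$Q$ is representable if and only if $\hat\psi\in\mathcal K$. It is weakly representable if and only if the $n^2\times n^2$ matrix $\hat\psi$ is positive semi-definite. For $\psi\succeq0$, this is equivalent to $tr(\psi\,\omega_A)\le0$ for all skew-symmetric $A$.*

**Proof** The map (2.2) is bijective. So by (2.3), $\hat\psi$ is the only $\Theta\in\mathcal T$ with $\Theta[X]=2Q(X)$ on $\mathcal S^n$. Every expression (1.2) therefore gives

$$\hat\psi=\frac12\sum_i(H_i\otimes W_i+W_i\otimes H_i),\qquad2\hat\psi[X]=\langle\varphi(X),X\rangle+\langle\varphi(X^T),X^T\rangle.$$

Conversely, every expansion $\hat\psi=\sum H_i\otimes W_i$ gives an expression (1.2). This proves the first two statements. Since $\hat\psi[X^T]=\hat\psi[X]$, the symmetric and skew-symmetric parts of $X$ decouple, and (2.3) gives the last one. **QED**

Condition (1.3) is needed for the nonsingularity argument of [12]. Suppose that $\sum H_i\otimes W_i$ has an eigenvalue $-\lambda<0$. Take $m=0$ and $C=\lambda I-\psi I$. Then $X=I$, with dual slack $\lambda I$, is on the central path. At this point the matrix of system (4.7) in [12] is $I+\lambda^{-1}\sum W_i\otimes H_i$, which is singular.

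The lower bound in (1.4) rests on the following inequality. Its proof starts like the second-moment proof of the Gurvits–Barnum theorem (see [1]). The sharp constant comes from the choice of weights.

**Lemma 2.2** *Let $B\in\mathcal T$ satisfy $\sum B_{ijab}u_iu_jv_av_b\ge0$ for all $u,v\in\mathbb R^n$. Then $\hat B$, regarded as an operator on $\mathcal S^n$, satisfies*

$$\|\hat B\|_*\le(n+1)\,tr\,\hat B.\tag{2.4}$$

**Proof** Regard $B$ also as an operator on $\mathcal S^n$, so that $B(uu^T)\succeq0$. Put

$$\beta=tr\,\hat B=\langle B,\widehat{\mathrm{id}}\rangle=tr\,B(I).$$

After adding a small multiple of $\widehat{\mathrm{id}}$ and rotating the coordinates, we may assume that $B(I)=D^2$ with $D=\mathrm{diag}(d_i)\succ0$. Then $tr\,D^2=\beta$ and $(tr\,D)^2\le n\beta$.

Let $u=D^{-1/2}g$. Since $B(uu^T)\succeq0$, we have $\|B(uu^T)\|_F\le tr\,B(uu^T)=g^TDg$. Squaring and taking expectations gives

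$$\|B(D^{-1})\|_F^2+2\sum\frac{B_{ijab}^2}{d_id_j}\le(tr\,D)^2+2\beta.$$

The matrix $B(D^{-1})$ has trace $tr\,D$, so the first term is at least $(tr\,D)^2/n$. Therefore

$$\sum\frac{B_{ijab}^2}{d_id_j}\le\frac{n+1}2\,\beta.\tag{2.5}$$

The same holds with $d_ad_b$ in the denominator. Put $B'_{ijab}=B_{ijab}(d_id_jd_ad_b)^{-1/4}$. The arithmetic-geometric mean inequality gives $\|B'\|_F^2\le(n+1)\beta/2$.

This scaling is symmetric in all four indices, so it commutes with (2.2). Thus $\hat B=\mathcal D\,\widehat{B'}\,\mathcal D$, where $\mathcal DX=D^{1/4}XD^{1/4}$. Moreover,

$$tr\,\mathcal D^4=\sum_{i\le j}d_id_j\le\frac{n+1}2\,\beta.$$

By Hölder's inequality for Schatten norms,

$$\|\hat B\|_*\le(tr\,\mathcal D^4)^{1/2}\cdot2\|B'\|_F\le(n+1)\beta.$$

**QED**

Let $k=\lfloor n/2\rfloor$ and $J=\begin{pmatrix}0&I_k\\-I_k&0\end{pmatrix}$, with a zero row and column appended if $n$ is odd. For $0<t<1$ define

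$$Q_t(X)=\frac12\big(\|X\|_F^2+t\,\langle J^TXJ,X\rangle\big).\tag{2.6}$$

The operator $\omega_J$ has the eigenvalue $1$ with multiplicity $k^2$ and the eigenvalue $-1$ with multiplicity $k(k+1)$. Its other eigenvalues are zero. Hence $\kappa(Q_t)=(1+t)/(1-t)$.

**Theorem 2.3** *(i) Every $Q$ with $\kappa(Q)\le1+2/n$ is representable.*

*(ii) If $\tilde Q$ is weakly representable and $\tilde Q\le Q_t\le s\tilde Q$ on $\mathcal S^n$, then*

$$s\ge\frac{\kappa(Q_t)}{1+1/k}.\tag{2.7}$$

*In particular, $Q_t$ is not weakly representable if $\kappa(Q_t)>1+1/k$.*

**Proof** (i) Scale $\psi$ so that

$$\|\psi-\mathrm{id}\|=\frac{\kappa(Q)-1}{\kappa(Q)+1}.\tag{2.8}$$

This is at most $1/(n+1)$. If $\hat\psi\notin\mathcal K$, some $B\in\mathcal V$ is nonnegative on $\mathcal K$ and has $\langle B,\hat\psi\rangle<0$. Averaging over the exchange of the two tensor factors, we may take $B\in\mathcal T$. But Lemma 2.2 gives

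$$\langle B,\hat\psi\rangle=\langle\hat B,\psi\rangle\ge tr\,\hat B-\frac{\|\hat B\|_*}{n+1}\ge0.$$

(ii) Let $\tilde\psi$ be the operator of $\tilde Q$. Take its trace over the two nonzero eigenspaces of $\omega_J$. By Lemma 2.1,

$$0\ge tr(\tilde\psi\,\omega_J)\ge k^2(1+t)/s-k(k+1)(1-t).$$

This is (2.7). For the last statement take $\tilde Q=Q_t$ and $s=1$. **QED**

This proves (1.4). It also shows that a representable preconditioner, however many terms it has, lowers the condition number of $Q_t$ by a factor of at most $1+1/k$.

## 3 The separability theorem

A *flattening* of a tensor $T$ is a matrix obtained by dividing its indices into two nonempty sets, $\mathsf I$ for the rows and $\mathsf J$ for the columns. We denote its spectral norm by $\|T\|_{\mathsf I|\mathsf J}$. A flattening *isolates* an index if that index is alone on its side.

For an $n^2\times n^2$ matrix $\Delta$, let $\|\Delta\|_{loc}$ be the largest norm of the four flattenings that isolate one index. If $\Delta$ is symmetric, their Gram matrices are the partial traces $tr_1\Delta^2$ and $tr_2\Delta^2$, where $tr_1\Theta=\sum_i\Theta_{ii}$ and $tr_2\Theta=(tr\,\Theta_{ij})$. Hence

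$$\|\Delta\|_{loc}^2=\max\{\|tr_1\Delta^2\|,\|tr_2\Delta^2\|\}\le n\|\Delta\|^2.\tag{3.1}$$

We also use the following norm on $\mathcal V$:

$$\|E\|_\circ=\min\{\|H\|+\|\Delta\|_{loc}:\ E=I\otimes H+\Delta,\ H\in\mathcal S^n\}.\tag{3.2}$$

It satisfies $\|E\|_\circ\le\|E\|_{loc}\le\|E\|_F$. The next lemma is proved in Section 4.

**Lemma 3.1** *There are absolute constants $c_1,C_1>0$ with the following property. If $\Xi\in\mathcal V$, $\Xi\succeq0$ and $\|\Xi-I\|_\circ\le\eta\le c_1/\log n$, then some $\Xi'\in\mathcal K$ satisfies*

$$\ker\Xi'\supseteq\ker\Xi,\qquad\|\Xi'-\Xi\|_\circ\le C_1(\eta^2+1/n).\tag{3.3}$$

Because the kernel is preserved, this approximate statement implies an exact one.

**Theorem 3.2** *There is an absolute constant $c_0>0$ such that every $\Theta\in\mathcal V$ with $\Theta\succeq0$ and $\|\Theta-I\|_{loc}\le c_0/\log n$ belongs to $\mathcal K$.*

**Proof** If $0\ne B\in\mathcal V$ is nonnegative on $\mathcal K$, then $\langle B,I\rangle>0$, since it is the Gaussian mean of a nonzero nonnegative polynomial. So $I$ is an interior point of $\mathcal K$, and finitely many values of $n$ can be handled by decreasing $c_0$.

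Put $\eta=c_1/\log n$ and take $c_0\le c_1/2$. We may assume that $n$ is so large that the bound in (3.3) is at most $\eta/2$.

Suppose that $\Theta\notin\mathcal K$. Choose $B$ nonnegative on $\mathcal K$ with $\langle B,\Theta\rangle<0$. Let $\Xi$ minimize $\langle B,\cdot\rangle$ over the compact set

$$\mathcal C=\{\Xi\in\mathcal V:\ \Xi\succeq0,\ \|\Xi-I\|_\circ\le\eta\}.$$

Take $\Xi'$ from Lemma 3.1 and set $\Xi_t=\Xi+t(\Theta-\Xi')$. The inclusion of the kernels gives $\Xi-t\Xi'\succeq0$, and hence $\Xi_t\succeq0$, for small $t>0$. Also,

$$\Xi_t-I=(1-t)(\Xi-I)+t(\Theta-I)+t(\Xi-\Xi'),$$

so $\|\Xi_t-I\|_\circ\le(1-t)\eta+t\eta/2+t\eta/2=\eta$. Thus $\Xi_t\in\mathcal C$. But $\langle B,\Xi_t\rangle<\langle B,\Xi\rangle$, a contradiction. **QED**

We now return to quadratic forms. The example in part (ii) below adapts the usual random construction of entangled PPT states [1].

**Theorem 3.3** *There are absolute constants $c,C>0$ such that the following hold.*

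*(i) If $\kappa(Q)\le1+c/(\sqrt n\log n)$, then $Q$ is representable if and only if $\hat\psi\succeq0$.*

*(ii) For every sufficiently large $n$, some $Q$ with $\kappa(Q)\le1+C/\sqrt n$ is weakly representable but not representable.*

**Proof** (i) Scale $\psi$ as in (2.8). Apply (3.1) to $\psi-\mathrm{id}$, extended by zero to skew-symmetric matrices. The three terms of (2.2) differ only by permutations of the indices, so

$$\|\hat\psi-I\|_{loc}\le3\sqrt n\,\|\psi-\mathrm{id}\|.$$

The claim follows from Theorem 3.2 and Lemma 2.1.

(ii) Let $T=\mathrm{Sym}\,T'$, where the four-index tensor $T'$ has independent standard Gaussian entries. Let $\mu$ be the maximum of $|\sum T_{ijab}u_iu_jv_av_b|$ over unit vectors $u,v$. With probability tending to one,

$$\|T\|_F^2\ge n^4/48,\qquad\|T\|=O(n),\qquad\mu=O(\sqrt n).$$

The first bound holds because $\|T\|_F^2$ is chi-square with $\binom{n+3}4$ degrees of freedom. The second holds because $T$ is an average of 24 Gaussian $n^2\times n^2$ matrices. The third follows from a union bound over a $1/8$-net of the sphere in each of the four arguments of $T'$.

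Fix such a $T$, and put $s=100\mu/n^2$ and $\psi=\mathrm{id}-sT$. Since $\hat T=T$, we have $\hat\psi=I-sT$. Also $\|sT\|=O(n^{-1/2})$. For large $n$, it follows that $\hat\psi\succ0$, $\kappa(Q)=1+O(n^{-1/2})$ and $s\mu\le1$.

The matrix $B=\mu I+T$ is nonnegative on $\mathcal K$. Using $|\langle T,I\rangle|\le\mu n^2$, we get

$$\langle B,\hat\psi\rangle=\mu n^2+(1-s\mu)\langle T,I\rangle-s\|T\|_F^2\le2\mu n^2-sn^4/48<0.$$

Hence $\hat\psi\notin\mathcal K$. **QED**

**Corollary 3.4** *$\kappa_n=1+1/\lfloor n/2\rfloor$ for all even $n$ and all sufficiently large odd $n$.*

**Proof** For even $n$ this is (1.4). Let $n$ be odd and $\kappa(Q)\le(n+1)/(n-1)$. After scaling, $\|\psi-\mathrm{id}\|\le1/n$.

A skew-symmetric $A$ has rank at most $n-1$. If its singular values are $s_i$, those of $\omega_A$ are $s_is_j$ for $i\le j$. Therefore

$$2\|\omega_A\|_*=\|A\|_*^2+\|A\|_F^2\le n\|A\|_F^2.$$

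By (2.3), $\hat\psi[A]\ge\|A\|_F^2-2\|\omega_A\|_*/n\ge0$. So $\hat\psi\succeq0$, and Theorem 3.3(i) applies for large $n$. **QED**

**Corollary 3.5** *There is an absolute constant $c>0$ with the following property. A Hermitian matrix $\rho$ on $\mathbb C^n\otimes\mathbb C^n$ with $\|\rho-I\|\le c/(\sqrt n\log n)$ is separable, that is, a sum of tensor products of Hermitian positive semi-definite matrices, if and only if $\rho^\tau\succeq0$.*

**Proof** Necessity is clear. For Hermitian $H$ let

$$\iota(H)=\begin{pmatrix}\mathrm{Re}\,H&-\mathrm{Im}\,H\\\mathrm{Im}\,H&\mathrm{Re}\,H\end{pmatrix}=V(H\oplus H^T)V^*,$$

where $V$ is a fixed unitary matrix. Then $\Theta=(\iota\otimes\iota)\rho$ lies in $\mathcal S^{2n}\otimes\mathcal S^{2n}$. It is unitarily equivalent to the direct sum of $\rho$, $\rho^\tau$ and their transposes, so $\Theta\succeq0$.

For $j=1,2$ we have $tr_j(\Theta-I)^2=2\iota(tr_j(\rho-I)^2)$. Hence $\|\Theta-I\|_{loc}\le\sqrt{2n}\,\|\rho-I\|$, and Theorem 3.2 decomposes $\Theta$. Compressing each factor to the first $n$ columns of $V$ decomposes $\rho$. **QED**

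The radius in Corollary 3.5 is optimal up to the logarithm. Indeed, a complex decomposition of a matrix in $\mathcal V$ gives a real one by taking the real part of each factor. So the matrix $\hat\psi$ of Theorem 3.3(ii) is not separable over $\mathbb C$ either.

## 4 The construction of the approximation

This section proves Lemma 3.1. All implied constants are absolute. For an $\mathcal S^n$-valued function $Z(g)$, put

$$\mathcal M(Z)=\mathbb E\,[\,gg^T\otimes Z(g)\,].$$

If $Z\succeq0$, then $\mathcal M(Z)\in\mathcal K$. For polynomial $Z$, integration by parts gives

$$\mathcal M(Z)=I\otimes\mathbb EZ+(\mathbb E\,\partial_i\partial_jZ)_{ij}.\tag{4.1}$$

We first find a matrix polynomial $F$ with $\mathcal M(FF^T)$ close to $\Xi$. We then correct $F$ until the kernel condition holds. The use of flattenings to measure matrix polynomials is borrowed from the theory of noncommutative Khintchine inequalities [6], but only the elementary estimates below are needed.

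Let $T*T'$ be the contraction of two tensors over a set $\mathsf Z$ of common indices. The other indices are called *free*. Then

$$\|T*T'\|_{\mathsf I\mathsf I'|\mathsf J\mathsf J'}\le\|T\|_{\mathsf I|\mathsf J\mathsf Z}\ \|T'\|_{\mathsf Z\mathsf I'|\mathsf J'},\tag{4.2}$$

because the flattening on the left is a product $(T\otimes I)(I\otimes T')$ of those on the right. We call this *taking $T$ first*.

For a matrix polynomial $F(g)$, let $F^{[d]}$ be its Hermite component of degree $d$, and let

$$T_d(F)=\mathbb E\,\nabla^dF/\sqrt{d!}.$$

This tensor has a row index, a column index and $d$ symmetric *Gaussian indices*. With $\partial_j^*=g_j-\partial_j$, we have the standard identities (see [10])

$$T_d(\partial_jF)=\sqrt{d+1}\;T_{d+1}(F)_j,\qquad T_d(\partial_j^*F)=\sqrt d\;\mathrm{Sym}(e_j\otimes T_{d-1}(F)),\tag{4.3}$$

$$g_jg_l-\delta_{jl}=\partial_j^*\partial_l^*+\partial_j^*\partial_l+\partial_l^*\partial_j+\partial_j\partial_l,\tag{4.4}$$

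$$\mathbb E\,FF'^T=\sum_dT_d(F)*T_d(F').\tag{4.5}$$

In (4.3), Sym acts on the Gaussian indices only. In (4.5), only the two row indices are free.

We use two families of flattenings of such tensors.

- *Type 0:* the flattening separates the row index from the column index, or it isolates one Gaussian index.
- *Type 1:* each side contains an index other than the column index.

For $\sigma=0,1$, let $|T|_\sigma$ be the largest norm of a flattening of type $\sigma$, and let $|F|_\sigma=\sum_d|T_d(F)|_\sigma$. The term $d=0$ is omitted when $\sigma=1$. Symmetrizing the Gaussian indices does not increase $|T|_\sigma$.

Both families contain the flattening that isolates the row index. So if $F$ has at most $n$ rows, and $\mathbb EF=0$ in the case $\sigma=1$, then

$$\mathbb E\|F\|_F^2\le n\,|F|_\sigma^2.\tag{4.6}$$

**Lemma 4.1** *Suppose that every flattening of $N$ has norm at most $\nu$. Contract $N$ with $T$ over the row index of $T$ and any set of its Gaussian indices. Regard one free index of $N$ as the new row index, and the others as Gaussian indices. Then $|N*T|_0\le\nu|T|_0$. If some Gaussian index of $T$ remains free, then also $|N*T|_1\le\nu|T|_1$. When $N$ has only one free index, it suffices that the flattening isolating it has norm at most $\nu$.*

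**Proof** For a flattening of type 0 that isolates a Gaussian index of $T$, take $T$ first in (4.2). For any other flattening of type 0, put the new row index, or the isolated index of $N$, on the left and take $N$ first. The resulting flattening of $T$ then separates its row and column indices.

For a flattening of type 1, some free index of $N$ and some free Gaussian index of $T$ lie on opposite sides. Transposing if necessary, put the former on the left and take $N$ first. The resulting flattening of $T$ has type 1.

In every case the contracted indices of $N$ stay on one side, which gives the last statement. **QED**

**Proof of Lemma 3.1** Write $\Xi=I\otimes(I+H)+\Delta$ as in (3.2). Congruence by $I\otimes(I+H)^{\pm1/2}$ preserves $\mathcal K$ and inclusions of kernels. For $\eta\le1/2$, it increases $\|\cdot\|_{loc}$ and $\|\cdot\|_\circ$ by a factor of at most 2. After replacing $\eta$ by $2\eta$, we may therefore assume

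$$\Xi=I+\Delta\succeq0,\qquad\|\Delta\|_{loc}\le\eta.$$

Put $K=\lceil\log n\rceil$ and $\theta=e^{-4}/54$. Choose $c_1$ so that $22K\eta\le\theta$.

**Step 1. A first approximation.** Define $L$ and $\Gamma_0$ as spectral functions of $\Delta$. At an eigenvalue $x\in[-1,1]$ their values are $0$ and $\sqrt{1+x}-1$. At $x>1$ their values are $x$ and $0$. Put $R=\Gamma_0^2+L$ and $S=R^{1/2}$. Let the columns of $M$ be an orthonormal basis of $\ker\Xi$. Then

$$\Delta=2\Gamma_0+R,\qquad\|\Gamma_0\|\le1,\qquad(I+\Gamma_0)M=0,\qquad L^{1/2}M=0.\tag{4.7}$$

Each of the matrices $V=\Gamma_0,R,S,L^{1/2},M$ satisfies $VV^T\preceq\Delta^2$. Write its entries as $V_{iaz}$, where $z$ labels the columns. Taking partial traces and using (3.1), we get

$$\|V\|_{i|az}\le\eta,\qquad\|V\|_{a|iz}\le\eta.\tag{4.8}$$

Since $(R^\tau)_{ijab}=\sum_zS_{jaz}S_{ibz}$, inequality (4.2) gives

$$\|R^\tau\|\le\|S\|_{a|jz}\|S\|_{zi|b}\le\eta^2.\tag{4.9}$$

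For any matrix $V$ with entries $V_{iap}$, we have $(V^TR^\tau)_{pjb}=\sum V_{iap}S_{jaz}S_{ibz}$. Two applications of (4.2) give

$$\begin{aligned}\|V^TR^\tau\|_{b|pj}&\le\|S\|_{b|iz}\|V\|_{i|ap}\|S\|_{az|j}\le\eta^2\|V\|_{i|ap},\\\|V^TR^\tau\|_{j|pb}&\le\|S\|_{j|az}\|V\|_{a|ip}\|S\|_{iz|b}\le\eta^2\|V\|_{a|ip}.\end{aligned}\tag{4.10}$$

For square $V$, (4.9) and (4.10) imply $\|V^TR^\tau\|_{loc}\le\eta^2\|V\|_{loc}$.

Now set

$$\Gamma=\tfrac12(\Delta-R-R^\tau)=\Gamma_0-\tfrac12R^\tau\in\mathcal V.$$

Then $\|\Gamma\|\le2$ and $\|\Gamma\|_{loc}\le2\eta$. Define $F=(F_0\ \ F_1)$ by

$$F_0=I+\frac12\sum_{i,j}\Gamma_{ij}(g_ig_j-\delta_{ij}),\qquad F_1=(g^T\otimes I)L^{1/2}.\tag{4.11}$$

We have $|F_0|_0=O(1)$ and $|F_1|_1\le\eta$. By (4.1),

$$\begin{aligned}\mathcal M(FF^T)&=I+I\otimes tr_1(\tfrac12\Gamma^2+L)+2\Gamma+(\Gamma^2+L)+(\Gamma^2+L)^\tau\\&=\Xi+I\otimes tr_1(\tfrac12\Gamma^2+L)+(\Gamma^2-\Gamma_0^2)+(\Gamma^2-\Gamma_0^2)^\tau.\end{aligned}$$

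The partial trace here has norm $O(\eta^2)$. Moreover $\Gamma^2-\Gamma_0^2=-\frac12(\Gamma R^\tau+R^\tau\Gamma_0)$, so $\|\Gamma^2-\Gamma_0^2\|_{loc}=O(\eta^3)$. Therefore

$$\|\mathcal M(FF^T)-\Xi\|_\circ=O(\eta^2).\tag{4.12}$$

If $\ker\Xi=0$, the proof is complete. From now on assume that $\ker\Xi\ne0$.

**Step 2. The residual.** Let $M_j$ be the $j$-th block of $n$ rows of $M$, and put $A(g)=\sum_jg_jM_j$. By (4.8), $A$ has at most $n\eta^2\le n$ columns. If a function $F'$ satisfies $A^TF'=0$ for all $g$, then $\mathcal M(F'F'^T)M=0$. This is the kernel condition we need.

Since $M^TM=I$, we have

$$G:=A^TA-I=\sum_{j,l}M_j^TM_l\,(g_jg_l-\delta_{jl}).$$

Every flattening of its coefficient tensor $\sum_aM_{jap}M_{laq}$ has norm at most $\eta$. To see this, choose the order in (4.2) so that both factors are flattenings of $M$. One of them has norm at most $\eta$ and the other at most 1, except in the case $pl|jq$ and its transpose. In that case the order $\|M\|_{l|qa}\|M\|_{ap|j}$ gives $\eta^2$.

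Let $r$ be a matrix polynomial of degree at most $d$. If $\sigma=1$, assume that $r$ is even and has mean zero. Lemma 4.1, (4.3) and (4.4) give

$$|Gr|_\sigma\le4(d+2)\eta\,|r|_\sigma,\quad|Ar|_\sigma\le2\sqrt{d+1}\,|r|_\sigma,\quad\Big|\sum_jM_j\partial_jr\Big|_\sigma\le\sqrt d\,\eta\,|r|_\sigma.\tag{4.13}$$

For $\sigma=1$, the only term that leaves no Gaussian index of $r$ free comes from $\partial_j\partial_lr^{[2]}$. It is constant, so it does not enter $|\cdot|_1$.

We next estimate $A^TF$. The polynomial $A^TF_1$ is even and has mean $M^TL^{1/2}=0$. Lemma 4.1 gives $|A^TF_1|_1\le\sqrt2\,\eta$.

The polynomial $A^TF_0$ has components of degrees 1 and 3. By (4.7),

$$T_1(A^TF_0)=M^T(I+\Gamma)=-\tfrac12M^TR^\tau.$$

All its flattenings have norm $O(\eta^2)$, by (4.9) and (4.10).

The tensor $T_3(A^TF_0)$ is a constant multiple of the symmetrization of $\sum_aM_{lap}\Gamma_{ijab}$, with row index $p$ and column index $b$. The proof of Lemma 4.1 bounds each type 0 flattening of this sum by the product of a flattening of $M$ and a type 0 flattening of $\Gamma$. This product is $O(\eta)$, except for $pi|ljb$ and $pj|lib$. For these take $\Gamma$ first, which gives $\|\Gamma\|_{i|jba}\|M\|_{ap|l}=O(\eta^2)$. Altogether,

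$$|A^TF_\sigma|_\sigma=O(\eta)\quad(\sigma=0,1),\qquad|(A^TF_0)^{[1]}|_0=O(\eta^2).\tag{4.14}$$

**Step 3. Reducing the residual.** Starting from $P_0=F_\sigma$, for each $\sigma$ separately, iterate

$$r_t=A^TP_t,\qquad P_{t+1}=P_t-Ar_t+(Ar_t)^{[1]},\qquad0\le t<K.\tag{4.15}$$

Put also $r_K=A^TP_K$. Then $\deg r_t\le2t+3$ and

$$r_{t+1}=-Gr_t+A^T(Ar_t)^{[1]}.\tag{4.16}$$

For $\sigma=0$ the polynomial $Ar_t$ is even, so the last term vanishes.

For $\sigma=1$ the residual $r_t$ is even. Its mean depends only on $P_t^{[1]}$, which (4.15) preserves, so the mean stays zero. Hence $(Ar_t)^{[1]}=\sum_jM_j\partial_jr_t^{[2]}$. By (4.13) and Lemma 4.1, the last term of (4.16) has $|\cdot|_1\le2\eta|r_t|_1$.

In both cases,

$$|r_{t+1}|_\sigma\le(8t+22)\eta\,|r_t|_\sigma\le\theta\,|r_t|_\sigma.\tag{4.17}$$

In particular, $|r_t|_\sigma=O(\eta^2\theta^{t-1})$ for $t\ge1$. Write $P_K=F_\sigma-U_\sigma$. Summing the corrections in (4.15) and using (4.13), we obtain

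$$\sum_d(d+2)\,|T_d(U_\sigma)|_\sigma=O(\eta).\tag{4.18}$$

The polynomial $U_1$ has components only in odd degrees $d\ge3$. The polynomial $U_0$ is even, and

$$|U_0^{[0]}|_0+|U_0^{[2]}|_0=O(\eta^2).\tag{4.19}$$

Indeed, these two components come from $Ar_0^{[1]}$, from $\sum_jM_j\partial_jr_0^{[3]}$, and from $\sum_{t\ge1}Ar_t$. Each of these is $O(\eta^2)$ by (4.13), (4.14) and (4.17).

**Step 4. The effect of the corrections.** Let $\tilde F=(F_0-U_0\ \ F_1-U_1)$. Then

$$\tilde F\tilde F^T-FF^T=\sum_\sigma\big(U_\sigma U_\sigma^T-F_\sigma U_\sigma^T-U_\sigma F_\sigma^T\big).$$

By (4.1), for each product $PP'^T$ on the right we must bound the spectral norm of $\mathbb E\,PP'^T$ and the norm $\|\cdot\|_{loc}$ of $\mathbb E\,\nabla^2(PP'^T)$.

By Leibniz's rule, (4.3) and (4.5), both are sums of contractions $T_d(P)*T_{d'}(P')$ with $d-d'\in\{0,\pm2\}$. Each pair $(d,d')$ occurs at most twice in each sum, with coefficient at most $\min\{d,d'\}+2$. The column index is always contracted. The two row indices are free, and either zero or two Gaussian indices are free.

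To bound the flattening that isolates a free index, take its factor first in (4.2). This uses the flattening of that factor which isolates the index, and the flattening of the other factor which separates free from contracted indices. Both have type 0. Both also have type 1 if some Gaussian index is contracted. There are four cases.

- The terms of $U_\sigma U_\sigma^T$ total $O(\eta^2)$ by (4.18). For $\sigma=1$ both degrees are at least 3, so a Gaussian index is contracted.
- In $F_1U_1^T$ only the degrees $(1,3)$ occur, with one Gaussian index contracted. The bound is $O(|F_1|_1|U_1|_1)=O(\eta^2)$.
- In $F_0U_0^T$, the terms involving $U_0^{[0]}$ or $U_0^{[2]}$ are $O(\eta^2)$ by (4.19).
- The remaining term of $F_0U_0^T$ has degrees $(2,4)$. The only free index of $T_2(F_0)=\Gamma/\sqrt2$ is its row index. The bound is $O(\|\Gamma\|_{loc}|U_0|_0)=O(\eta^2)$.

The transposed products obey the same bounds. Together with (4.12), this gives

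$$\|\mathcal M(\tilde F\tilde F^T)-\Xi\|_\circ=O(\eta^2).\tag{4.20}$$

**Step 5. The exact kernel.** Let $\Pi(g)$ be the orthogonal projector onto the range of $A(g)$. Define

$$F'=(I-\Pi)\tilde F,\qquad\Xi'=\mathcal M(F'F'^T).$$

Then $\Xi'\in\mathcal K$ and $\Xi'M=0$.

If $\|G\|\le1/2$, then $\Pi\preceq2AA^T$. Otherwise $2^K\|G^K\|_F\ge1$. So for every $g$,

$$\|\Pi\tilde F\|_F\le\sqrt2\,\|A^T\tilde F\|_F+2^K\|G^K\|_F\|\tilde F\|_F.\tag{4.21}$$

By (4.13), $|G^K|_0\le\theta^K$. Hence (4.6) and (4.17) show that $\|G^K\|_F$ and $\|A^T\tilde F\|_F$ have $L^2$ norms $O(\sqrt n\,\theta^K)$. By (4.6) and (4.18), $\|\tilde F\|_F$ has $L^2$ norm $O(\sqrt n)$.

These three matrix polynomials have degree at most $2K+3$. Gaussian hypercontractivity [10] states that the $L^4$ norm of a polynomial of degree $d$, with values in a Euclidean space, is at most $3^{d/2}$ times its $L^2$ norm. Using (4.21) and Hölder's inequality, we get

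$$\|\Xi'-\mathcal M(\tilde F\tilde F^T)\|_F\le2\,\mathbb E\big[\,g^Tg\,\|\tilde F\|_F\,\|\Pi\tilde F\|_F\big]=O\big(n^{5/2}(54\theta)^K\big)=O(n^{-3/2}).$$

This and (4.20) prove (3.3). **QED**

## 5 Conclusion

The quadratic terms of Nie and Yuan cover every form with condition number at most $1+2/n$. They miss some forms at every condition number above $1+1/\lfloor n/2\rfloor$, and this remains true if their sign assumption is relaxed to (1.3). The relaxation adds no form with condition number at most $1+c/(\sqrt n\log n)$. For large $n$ it does add forms with condition number $1+O(1/\sqrt n)$.

Two points remain open. For finitely many odd $n$ we have only the bounds (1.4). We also do not know whether the logarithm in Theorem 3.2, which comes from the number of correction steps in (4.15), can be removed.

## References

[1] G. Aubrun and S.J. Szarek, *Alice and Bob Meet Banach*, (American Mathematical Society, Providence, 2017).

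[2] G. Aubrun, S.J. Szarek and D. Ye, Entanglement thresholds for random induced states, *Comm. Pure Appl. Math.* 67(2014) 129-171.

[3] O. Boussaid, C. Kreisbeck and A. Schlömerkemper, Characterizations of symmetric polyconvexity, *Arch. Ration. Mech. Anal.* 234(2019) 417-451.

[4] L. Gurvits, Classical deterministic complexity of Edmonds' problem and quantum entanglement, arXiv:quant-ph/0303055, 2003.

[5] L. Gurvits and H. Barnum, Largest separable balls around the maximally mixed bipartite quantum state, *Phys. Rev. A* 66(2002) 062311.

[6] U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras, *Duke Math. J.* 71(1993) 889-925.

[7] R. Hildebrand, Semidefinite descriptions of separable matrix cones, arXiv:math/0701571, 2007.

[8] M. Horodecki, P. Horodecki and R. Horodecki, Separability of mixed states: necessary and sufficient conditions, *Phys. Lett. A* 223(1996) 1-8.

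[9] P. Horodecki, M. Lewenstein, G. Vidal and I. Cirac, Operational criterion and constructive checks for the separability of low-rank density matrices, *Phys. Rev. A* 62(2000) 032310.

[10] S. Janson, *Gaussian Hilbert Spaces*, (Cambridge University Press, Cambridge, 1997).

[11] M. Kojima, S. Shindoh and S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, *SIAM J. Opt.* 7(1997) 86-125.

[12] J. Nie and Y. Yuan, A potential reduction algorithm for an extended SDP problem, Report ICM-99-011, Chinese Academy of Sciences, 1999.

[13] A. Peres, Separability criterion for density matrices, *Phys. Rev. Lett.* 77(1996) 1413-1415.
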